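# A Short Convergence Proof for the Distributed Dynamic Event-Triggered Newton-Raphson Algorithm with Compatible Convexity Constants

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Gao, Gao, Zhang and Zhou proposed a distributed event-triggered Newton-Raphson algorithm for multi-energy management and stated that it converges to a Karush-Kuhn-Tucker (KKT) point. This paper gives a short proof for strongly convex costs, closed convex local constraints and a connected undirected graph, assuming that a KKT point exists. The Lyapunov function is the usual primal-dual distance after one shift of the price variable, and its decrease follows from one identity and two quadratic estimates. The strong convexity constants used in the triggers must satisfy a compatibility condition. It holds whenever all nodes use a common constant, which is possible for every instance. It also holds for every tuning for which the final estimate of the original proof has the required sign. The condition cannot simply be deleted: an example shows that the original statement is false for arbitrary node-dependent constants.**

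***Index Terms*—Newton-Raphson, event-triggered communication, distributed algorithm, Lyapunov function, multi-energy systems.**

## I. Introduction

Energy management in a multi-energy system asks many participants to balance power, heat and gas at minimum total cost. Each participant knows only its own cost and operating limits, and communication is expensive. Li *et al.* [1] reduced both the islanded and the network-connected mode to one resource allocation problem. They proposed a projected Newton flow in which nodes broadcast only at dynamically triggered instants. Their main result, [1, Theorem 1], asserts convergence to a KKT point.

The ingredients of this algorithm have been studied separately. Yi, Hong and Liu [2] analyzed the underlying initialization-free gradient flow under continuous communication. Alvarez, Bolte and Brahic [3] used Bregman distances as Lyapunov functions for flows in a Hessian metric. Nowzari and Cortés [4] studied triggers that compare the sampling error with the local disagreement. Girard [5] introduced triggers with an internal dynamic variable, and these were applied to distributed optimization in [6]. Event-triggered resource allocation is also treated by passivity in [7], and in discrete time in [8]. Those two papers concern other algorithms, without local constraint sets and with a constraint on the initial auxiliary state.

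The main difficulty is that the sampling error of the price multiplies an integral state that the usual distance function does not dissipate. The only earlier analysis of this algorithm known to us is [1, Appendix C]. In the manner of [9], it passes to orthogonal coordinates and adds a cross term with a scalar weight. This leads to a derivative with ten terms, twelve auxiliary relations and three weights to be balanced. Two points remain open at its end. First, the final bound [1, (77)] has the required sign only under an inequality that is missing from the theorem. Second, that bound does not involve the average price, so it does not show that the prices converge.

This paper replaces the scalar weight by a matrix, chosen so that the derivative splits exactly into a node part and an edge part. The contributions are the following.

1) A short, self-contained convergence proof is given under the standing assumptions of Section II and the compatibility condition (10). It uses no orthogonal coordinates, and it includes convergence of the prices and exclusion of Zeno behavior.

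2) The statement of [1] is obtained with its printed tuning on every connected graph when the nodes use a common strong convexity constant. All node-dependent constants for which [1, (77)] has the required sign are covered as well. Smaller triggering gains than those of [1] are also allowed.

3) For unrestricted node-dependent constants, the printed statement is shown to be false. That reading of the theorem is therefore not proved here. The counterexample is not needed for the convergence proof.

## II. System Model and Problem Formulation

We number the participants $i=1,\dots,N$, where $N\ge2$, and count the main-network agent among them when it is present. In either operating mode, the problem [1, (30)–(32)] is

$$\min\ \sum_i W_i(x_i)\quad\text{s.t.}\quad \sum_i B_ix_i=\sum_i d_i,\qquad x_i\in\Omega_i. \tag{1}$$

Here $x_i\in\mathbb R^3$ collects power, heat and gas, $d_i$ is the must-run load, and $B_i=\pm I_3$. We make three standing assumptions.

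*A1.* The set $\Omega_i$ is nonempty, closed and convex. The cost $W_i$ is $C^2$ near $\Omega_i$, and $m_i>0$ is a constant such that

$$(v-w)^T\big(\nabla W_i(v)-\nabla W_i(w)\big)\ge m_i|v-w|^2,\qquad v,w\in\Omega_i. \tag{2}$$

*A2.* The Newton matrix is $H_i=\nabla^2\phi_i$, where $\phi_i$ is $C^2$ near $\Omega_i$ and $H_i\succeq\epsilon I$ on $\Omega_i$ for some $\epsilon>0$.

*A3.* A KKT point exists. That is, there are a feasible $x^*$ and a price $\gamma^*\in\mathbb R^3$ with

$$(v-x_i^*)^T\big(\nabla W_i(x_i^*)-B_i\gamma^*\big)\ge0\qquad\text{for all } i \text{ and all } v\in\Omega_i. \tag{3}$$

The constant $m_i$ is written $\emptyset_{ij}$ in [1]. It need not be the largest constant satisfying (2), so all the $m_i$ may be replaced by their minimum. A2 covers both choices made in [1]: the exact Hessian, with $\phi_i=W_i$, and a constant Jacobi approximation, with $\phi_i$ quadratic. A3 is implicit in [1] and is necessary for the conclusion. The price $\gamma^*$ need not be unique.

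## III. Distributed Algorithm

### A. Communication Network Topology

The communication graph is undirected, and $\mathcal N_i$ is the neighbor set of node $i$. Symbols without a node index denote stacked vectors, and $B=\mathrm{diag}\{B_i\}$. Let $L$ be the Kronecker product of the graph Laplacian with $I_3$, and let $\lambda_2$ be its smallest positive eigenvalue. For a connected graph, $\operatorname{ran}L$ consists of the vectors whose blocks sum to zero.

Write $\langle v,w\rangle_L=v^TLw$ and $|v|_L^2=v^TLv$. Then $|v|_L^2\ge\lambda_2|v|^2$ for $v\in\operatorname{ran}L$, and for every $v$,

$$|v|_L^2=\frac12\sum_i\sum_{j\in\mathcal N_i}|v_i-v_j|^2\le2\sum_i|\mathcal N_i|\,|v_i|^2. \tag{4}$$

### B. Main Algorithm

Node $i$ keeps a price $y_i$, an integral state $z_i$ and a scalar $Q_i$. Its last broadcast values are $\hat y_i$ and $\hat z_i$. The sampling errors are $e=\hat y-y$ and $f=\hat z-z$. With $N_{\Omega_i}$ denoting the normal cone, the algorithm of [1] is

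$$H_i(x_i)\dot x_i\in-\nabla W_i(x_i)+B_i\hat y_i-N_{\Omega_i}(x_i),\qquad x_i\in\Omega_i, \tag{5}$$

$$\dot y=-L\hat y-L\hat z+d-Bx,\qquad \dot z=L\hat y, \tag{6}$$

$$\dot Q_i=-\vartheta_{1,i}Q_i-\vartheta_{2,i}E_i, \tag{7}$$

where

$$E_i=\vartheta_{3,i}|e_i|^2+\vartheta_{4,i}|f_i|^2-\frac14\sum_{j\in\mathcal N_i}|\hat y_i-\hat y_j|^2 .$$

Every node broadcasts at the initial time $t_0$. It then stays silent for as long as it can maintain

$$\vartheta_{5,i}E_i\le Q_i. \tag{8}$$

Thus (8) holds along the solution, and $\vartheta_{5,i}E_i\ge Q_i$ whenever a later broadcast of node $i$ is triggered. The broadcast resets $e_i$ and $f_i$ to zero.

*Remark 1:* Inclusion (5) says that the Newton direction is projected onto the tangent cone of $\Omega_i$ at $x_i$, in the metric $H_i$. This is the meaning that [1, (52)] gives to the projection notation in [1, (33)], and we take it as the definition. Solutions are locally absolutely continuous and satisfy (5)–(7) almost everywhere. They can be continued locally between broadcasts, because a projected system with continuous field and metric on a closed convex set has a local solution from every point [10, Theorem 4.2 and Section 5]. Uniqueness is not used.

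*Theorem 1:* Assume A1–A3, and let the graph be connected. Choose

$$\begin{gathered}\vartheta_{1,i}>0,\qquad 0<\vartheta_{2,i}<1,\qquad \vartheta_{5,i}>\frac{1-\vartheta_{2,i}}{\vartheta_{1,i}},\\ \vartheta_{3,i}\ge\frac1{2m_i}+4|\mathcal N_i|,\qquad \vartheta_{4,i}\ge4|\mathcal N_i| .\end{gathered} \tag{9}$$

Suppose that the $m_i$ are equal or, more generally, that some $\mu>0$ satisfies

$$2(1-\mu m_i)^2<1+4\lambda_2m_i\qquad\text{for all } i. \tag{10}$$

Let $x_i(t_0)\in\Omega_i$ and $Q_i(t_0)>0$, with $y(t_0)$ and $z(t_0)$ arbitrary. Then every maximal solution of (5)–(8) is defined on $[t_0,\infty)$ and has finitely many broadcasts in each bounded interval. Moreover, $Q\to0$ and $(x,y,z)$ converges to an equilibrium of (5)–(6). At every equilibrium, the $y_i$ have a common value that forms a KKT point of (1) with $x$.

The proof is in Appendix C. The number $\mu$ is used only in the analysis.

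### C. Relation to the Original Tuning

Write $b$ and $c$ for the constants $\pounds_3$ and $\pounds_4$ of [1]. The theorem printed there takes the first line of (9) together with

$$\begin{gathered}\vartheta_{3,i}=\frac1{2m_i}+(5+4c)|\mathcal N_i|,\qquad \vartheta_{4,i}=(4+5c)|\mathcal N_i|,\\ 0<\frac{\lambda_2}{3\lambda_2-4b}<c<\frac{3\lambda_2}{\lambda_2+4b},\\ 0<b<\min\Big\{\frac1{2\lambda_2},\ \frac{\sqrt{\lambda_2^2m_i^2+48m_i\lambda_2}-m_i\lambda_2}{8m_i}\Big\}.\end{gathered} \tag{11}$$

*Corollary 1:* Assume A1–A3, a connected graph and this tuning. The conclusions of Theorem 1 hold in each of the following cases:

1) The $m_i$ are equal or, more generally, $\max_i m_i<(3+2\sqrt2)\min_i m_i$.

2) $\lambda_2m_i>1/4$ for all $i$. This is true in particular if $c\le bm_i$ for all $i$.

The verification is in Appendix A.

*Remark 2:* The first term of the final bound [1, (77)] is a positive multiple of $-\sum_i(m_i-c/b)|x_i-x_i^*|^2$. That argument therefore needs $c\le bm_i$, which does not follow from (11). Case 2 contains every tuning with this property. Case 1 applies to every instance of (1) satisfying A1–A3, however small $\lambda_2$ and the $m_i$ are, once the nodes use a common constant in (2).

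## IV. Case Study: Incompatible Constants

The following example shows that (11) alone does not ensure convergence.

*Proposition 1:* Let the graph be the complete bipartite graph $K_{n,n}$, and put $\omega=n^{-1/4}$. Take $\Omega_i=\mathbb R^3$, $B_i=I_3$, $d_i=0$ and $W_i=\phi_i=\frac12m_i|x_i|^2$, where

$$m_i=\frac1{2\omega^2n^2}\ \text{ on the first side},\qquad m_i=1\ \text{ on the second side}.$$

Use $\vartheta_{1,i}=1$, $\vartheta_{2,i}=1/2$, $\vartheta_{5,i}=\omega^{-6}$ and (11), with $c=2$ and $b$ sufficiently small. These data satisfy the hypotheses of [1, Theorem 1]. For all large $n$, the solution starting from $x_i=z_i=0$, $y_i=(1,0,0)^T$ and $Q_i=1$ is unbounded.

The flat costs on the first side create a lightly damped oscillation of the common price. The second side samples this oscillation coarsely, and its delay supplies more energy than the network dissipates. The proof is in Appendix D.

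## V. Conclusion

For strongly convex problems with a KKT point on a connected graph, the algorithm of [1] converges whenever its gains satisfy (9) and its convexity constants satisfy (10). A common constant always satisfies (10). After one shift of the price variable, the Lyapunov estimate needs one bound for the nodes and one for the edges. Proposition 1 shows that some restriction on unequal constants is necessary. We do not claim that (10) is the weakest one.

## Appendix

### A. Choice of Parameters

Since $c>0$, the gains in (11) satisfy (9). It remains to check (10).

In case 1, take $\mu=2/(\min_i m_i+\max_i m_i)$, which gives $|1-\mu m_i|<1/\sqrt2$. In case 2, the right side of (10) exceeds $2$, so any sufficiently small $\mu>0$ works. Finally, (11) gives $c>1/3$ and $b<3\lambda_2/4$. Hence $c\le bm_i$ implies $\lambda_2m_i>4/9$. This proves Corollary 1 from Theorem 1. ∎

### B. Preliminary Knowledge

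By the definition of the normal cone, (5) means that

$$(x_i-v)^TH_i(x_i)\dot x_i\le(x_i-v)^T\big(B_i\hat y_i-\nabla W_i(x_i)\big),\qquad v\in\Omega_i. \tag{12}$$

As in [3] and [1], the left side is the time derivative of the Bregman distance

$$D_i(v,x_i)=\phi_i(v)-\phi_i(x_i)-\nabla\phi_i(x_i)^T(v-x_i)\ \ge\ \frac\epsilon2|x_i-v|^2 .$$

As in [5] and [6], relations (7) and (8) give $\dot Q_i\ge-(\vartheta_{1,i}+\vartheta_{2,i}/\vartheta_{5,i})Q_i$. Therefore

$$Q_i(t)\ge Q_i(t_0)\exp\big(-(\vartheta_{1,i}+\vartheta_{2,i}/\vartheta_{5,i})(t-t_0)\big)>0. \tag{13}$$

*Lemma 1:* A bounded maximal solution is Lipschitz, is defined on $[t_0,\infty)$, and has finitely many broadcasts in each bounded interval.

*Proof:* The broadcast values are past values of the state, so $\dot y$, $\dot z$ and $\dot Q$ are bounded. In (12), take $v=x_i(t-s)$, divide by $s$ and let $s\downarrow0$. This gives $\epsilon|\dot x_i|\le|B_i\hat y_i-\nabla W_i(x_i)|$ almost everywhere, so $\dot x$ is bounded too.

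If two successive broadcasts of node $i$ are a time $\ell$ apart, then at the second one $Q_i\le\vartheta_{5,i}E_i\le C\ell^2$, with $C$ fixed. By (13), broadcasts cannot accumulate at a finite time. At a finite endpoint the state would therefore have a limit from which the solution could be continued. ∎

### C. Proof of Theorem 1

*1) Equilibria.* At an equilibrium, where $\hat y=y$ and $\hat z=z$, the equation $Ly=0$ says that all prices agree. Summing the first equation of (6) over the nodes gives the balance constraint, and (12) becomes (3). Thus every equilibrium gives a KKT point.

Conversely, take a KKT point $(x^*,\gamma^*)$ and put $y_i^*=\gamma^*$. Since $d-Bx^*\in\operatorname{ran}L$, there is a unique $z^*$ with $Lz^*=d-Bx^*$ and $z(t_0)-z^*\in\operatorname{ran}L$. Then $(x^*,y^*,z^*)$ is an equilibrium, and $z^*$ does not depend on $\gamma^*$. Set

$$u=B(x-x^*),\qquad a=\hat y-y^*,\qquad w=z-z^* .$$

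Equations (6) become $\dot y=-L(a+w+f)-u$ and $\dot w=La$. In particular, $w$ stays in $\operatorname{ran}L$.

*2) The Lyapunov function.* Define

$$K=(\mu I+4L)^{-1}L,\qquad h=Kw,\qquad p=y-y^*+h,\qquad g=a-p=e-h .$$

The matrix $K$ is a function of $L$ with eigenvalues in $[0,1/4)$, and it maps $\operatorname{ran}L$ bijectively onto itself. Hence $h\in\operatorname{ran}L$, and

$$Lw=\mu h+4Lh,\qquad |Ka|_L\le\tfrac14|a|_L. \tag{14}$$

Let

$$V_0=\sum_iD_i(x_i^*,x_i)+\frac12|p|^2+\frac12|w|^2,\qquad V=V_0+\sum_iQ_i .$$

Neither function jumps at a broadcast. By (12), (3) and (2), the first term of $V_0$ has derivative at most $a^Tu-\sum_im_i|u_i|^2$. The second has derivative $-p^T(u+Lw)-\langle p,a-Ka+f\rangle_L$, and the third has derivative $a^TLw$. Adding them and substituting for $Lw$ from (14), we obtain

$$\dot V_0\le\sum_i\underbrace{\Big((e_i-h_i)^T(u_i+\mu h_i)-m_i|u_i|^2\Big)}_{P_i}+\underbrace{4\langle g,h\rangle_L-\langle p,a-Ka+f\rangle_L}_{R}. \tag{15}$$

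*3) The two estimates.* For the edge part $R$, use $e=g+h$, $a=p+g$ and (14):

$$\begin{aligned}4\langle g,h\rangle_L&=2|e|_L^2-2|g|_L^2-2|h|_L^2,\\ -\langle p,a\rangle_L&=\tfrac12|g|_L^2-\tfrac12|p|_L^2-\tfrac12|a|_L^2,\\ \langle p,Ka+f\rangle_L&\le|p|_L\big(\tfrac14|p|_L+\tfrac14|g|_L+|f|_L\big)\le\tfrac7{16}|p|_L^2+\tfrac14|g|_L^2+2|f|_L^2 .\end{aligned}$$

The total coefficient of $|g|_L^2$ is negative, so

$$R\le2|e|_L^2+2|f|_L^2-\tfrac12|a|_L^2-\tfrac1{16}|p|_L^2-2\lambda_2|h|^2. \tag{16}$$

For the node part, use $e_i^T(u_i+\mu h_i)\le\frac1{2m_i}|e_i|^2+\frac{m_i}2|u_i+\mu h_i|^2$ and complete the square. With $s_i=1-\mu m_i$, this gives

$$P_i-2\lambda_2|h_i|^2\le\frac{|e_i|^2}{2m_i}-q_i,\qquad q_i=\frac{|m_iu_i+s_ih_i|^2+(1+4\lambda_2m_i-2s_i^2)|h_i|^2}{2m_i}. \tag{17}$$

By (10), $q_i$ is positive definite in $(u_i,h_i)$.

The error terms in (16) and (17) are the ones that the trigger controls. Indeed, (4) and (9) give

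$$\sum_i\frac{|e_i|^2}{2m_i}+2|e|_L^2+2|f|_L^2-\tfrac12|a|_L^2\le\sum_iE_i. \tag{18}$$

By (7) and (8),

$$E_i+\dot Q_i\le-\Big(\vartheta_{1,i}-\frac{1-\vartheta_{2,i}}{\vartheta_{5,i}}\Big)Q_i .$$

Combining this with (15)–(18), we find a constant $\kappa>0$ such that

$$\dot V\le-\kappa\Phi,\qquad \Phi=|u|^2+|h|^2+|p|_L^2+\sum_iQ_i. \tag{19}$$

*4) Convergence.* By (13) and (19), the solution is bounded, so Lemma 1 applies. The function $\Phi$ is then nonnegative, Lipschitz and integrable on $[t_0,\infty)$, and hence tends to zero (Barbalat's lemma). Thus $x\to x^*$, $z\to z^*$, $Q\to0$ and $|y|_L\to0$. Since $\frac12|a|_L^2\le|y|_L^2+|e|_L^2$, relations (18) and (8) also give $e\to0$.

For the common price we use the cluster point argument of Opial [11]. Choose $t_k\to\infty$ such that $y(t_k)$ converges. All blocks of the limit equal some $\gamma^\infty$. The sum $\sum_iy_i$ has derivative $-\sum_iu_i\to0$, so every $\hat y_i$ tends to $\gamma^\infty$ uniformly on $[t_k,t_k+1]$.

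Integrate (12) over this interval. The left side is an increment of $D_i(v,x_i)$, which tends to zero because $x_i\to x_i^*$. In the limit we obtain (3) with $\gamma^\infty$ in place of $\gamma^*$. We may therefore run the argument above with $\gamma^*=\gamma^\infty$. For this choice, $V$ is nonincreasing and $V(t_k)\to0$. Hence $V\to0$, and $(x,y,z)\to(x^*,y^*,z^*)$. ∎

### D. Proof of Proposition 1

Only the first coordinate of each vector is nonzero. By symmetry, nodes on the same side have the same state and broadcast together. We index the two sides by $1$ and $2$, and put

$$\delta=\hat y_1-\hat y_2,\quad \zeta=z_1-z_2,\quad \xi=x_1/n,\quad \alpha=e_1-e_2,\quad \beta=f_1-f_2 .$$

A prime denotes differentiation with respect to $\tau=n(t-t_0)$. Since $1/n=\omega^4$, the dynamics are

$$\begin{gathered}y_1'=-(\delta+\zeta+\beta)-\xi,\qquad y_2'=\delta+\zeta+\beta-\omega^4x_2,\qquad z_1'=-z_2'=\delta,\\ \xi'=2\omega^2\hat y_1-\omega^4\xi,\qquad x_2'=\omega^4(\hat y_2-x_2).\end{gathered} \tag{20}$$

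Consider the energy

$$S=\frac{y_1^2+y_2^2}2+\frac{\zeta^2}4+\frac{\xi^2}{4\omega^2},\qquad S(0)=1 .$$

Suppose that the solution is bounded. By Lemma 1, it is global. The system and its trigger are invariant under $(x,y,z,Q)\mapsto(\sigma x,\sigma y,\sigma z,\sigma^2Q)$ for $\sigma>0$. We may thus rescale so that $\sup S=1$ and $Q_i(0)\le1$. We shall find a time at which $S>1$. All implied constants below are absolute, and $\omega$ is sufficiently small.

*1) The two sides stay close.* From $S\le1$ and (20), the quantities $y_i$, $\hat y_i$, $\delta$ and $x_2$ are $O(1)$, while $\xi=O(\omega)$ and $\xi'=O(\omega^2)$. Also $\dot Q_i\le-Q_i+n\delta^2/8$, so $Q_i=O(n)$. The gains are

$$\vartheta_{3,1}=(13+\omega^{-2})n,\qquad \vartheta_{3,2}=13n+\tfrac12,\qquad \vartheta_{4,i}=14n .$$

Hence (8) yields

$$13(e_i^2+f_i^2)\le\tfrac14\delta^2+O(\omega^6),\qquad \omega^{-2}e_1^2\le\tfrac14\delta^2+O(\omega^6). \tag{21}$$

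In particular, $|(\alpha,\beta)|\le|\delta|/\sqrt{13}+O(\omega^3)$.

Put $\eta=y_1-y_2=\delta-\alpha$, $r=\zeta+\xi/2$ and $\rho=|(\delta,r)|$. Then $\eta'=-2(\delta+r+\beta)+O(\omega^4)$ and $r'=2\delta+O(\omega^2)$. The positive definite form $U=\frac12\eta^2+\frac12\eta r+\frac34r^2$ therefore satisfies

$$\begin{aligned}U'&=-\rho^2+\alpha(\delta+2r)-\beta(2\delta+r)+2\alpha\beta+O(\omega^2\rho+\omega^4)\\ &\le-\Big(1-\frac3{\sqrt{13}}-\frac1{13}\Big)\rho^2+O(\omega^2\rho+\omega^4)\le-\frac{\rho^2}{20}+O(\omega^4).\end{aligned}$$

Since $U=O(\rho^2+\omega^6)$ and $U(0)=0$, it follows that $U=O(\omega^4)$ at all times. Using $\delta=\eta+\alpha$, (21) and (20), we get

$$\eta,\ \delta,\ e_2,\ \beta=O(\omega^2),\qquad e_1=O(\omega^3),\qquad y_1',\ y_2',\ \zeta=-\xi/2+O(\omega^2). \tag{22}$$

*2) The price oscillates.* Let $\psi=y_1+\mathrm i\,\xi/(2\omega)$. By (20) and (22), $\psi'=\mathrm i\omega\psi+O(\omega^2)$ and $S=|\psi|^2+O(\omega^2)$.

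Choose $\tau_0$ with $S(\tau_0)>1-\omega^3$, and let $T=[\tau_0,\tau_0+4\pi/\omega]$. On $T$, we have $\psi=\exp(\mathrm i(\omega\tau+\theta))+O(\omega)$ for some $\theta$. Thus both $y_2'$ and $\zeta$ equal $-\omega\sin(\omega\tau+\theta)+O(\omega^2)$.

Take an interval $J\subset T$ on which the phase runs from $\pi/6$ to $\pi/2$, modulo $2\pi$. On $J$, we have $e_2'=-y_2'\ge\omega/3$ between broadcasts.

*3) The second side samples coarsely.* Let $I_k$ be the complete inter-event intervals of side 2 contained in $J$, and let $\ell_k$ be their lengths. Because $e_2=O(\omega^2)$, they cover $J$ except for two end pieces of length $O(\omega)$. Across their union, $\zeta$ decreases by $\omega/2+O(\omega^2)$. Since $\zeta'=2\delta$,

$$\sum_k\int_{I_k}|\delta|\,d\tau\ge\omega/5. \tag{23}$$

When the broadcast ending $I_k$ is triggered, $E_2\ge0$. At that moment, $\delta^2/4\le14(e_2^2+f_2^2)=O(\omega^2\ell_k^2)$.

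Throughout $I_k$, up to and including this test, $\hat y_2$ is constant and $\hat y_1=y_1+O(\omega^3)$. The latter holds whether or not side 1 broadcasts at the same instant. As $y_1'=O(\omega)$, we obtain $\delta=O(\omega\ell_k+\omega^3)$ on all of $I_k$.

Now (23) gives $\omega/5\le O(\omega)\sum_k\ell_k^2+O(\omega^2)$. Hence $\sum_k\ell_k^2\ge c_0$ for an absolute constant $c_0>0$.

*4) The energy grows.* By (20) and (22), between broadcasts,

$$S'=-\delta^2-\delta\beta-\tfrac12\omega^2\xi^2-\omega^4\hat y_2x_2-e_1y_1'-e_2y_2'=\big(\tfrac12e_2^2\big)'+O(\omega^4).$$

Integrate over $T$. Each inter-event interval of side 2 starts with $e_2=0$, so it contributes a nonnegative amount to the integral of $(e_2^2/2)'$. The only exception is the initial partial interval, which contributes at least $-O(\omega^4)$. Each $I_k$ contributes at least $\frac12(\omega\ell_k/3)^2$. Therefore

$$S(\tau_0+4\pi/\omega)\ge1-\omega^3+\frac{c_0}{18}\,\omega^2-O(\omega^3)>1 .$$

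This contradicts $\sup S=1$. ∎

## References

[1] Y. Li, D. W. Gao, W. Gao, H. Zhang, and J. Zhou, "Double-mode energy management for multi-energy system via distributed dynamic event-triggered Newton-Raphson algorithm," *IEEE Trans. Smart Grid*, vol. 11, no. 6, 2020.

[2] P. Yi, Y. Hong, and F. Liu, "Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems," *Automatica*, vol. 74, 2016. arXiv:1510.08579.

[3] F. Alvarez, J. Bolte, and O. Brahic, "Hessian Riemannian gradient flows in convex programming," *SIAM J. Control Optim.*, vol. 43, no. 2, 2004. arXiv:1811.10331.

[4] C. Nowzari and J. Cortés, "Distributed event-triggered coordination for average consensus on weight-balanced digraphs," *Automatica*, vol. 68, 2016. arXiv:1407.7921.

[5] A. Girard, "Dynamic triggering mechanisms for event-triggered control," *IEEE Trans. Autom. Control*, vol. 60, no. 7, 2015.

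[6] X. Yi, L. Yao, T. Yang, J. George, and K. H. Johansson, "Distributed optimization for second-order multi-agent systems with dynamic event-triggered communication," arXiv:1803.06380, 2018.

[7] L. Su, M. Li, V. Gupta, and G. Chesi, "Distributed resource allocation over time-varying balanced digraphs with discrete-time communication," arXiv:1907.13003, 2019.

[8] H. Li, M. Shi, S. Qin, and M. Wang, "Distributed optimal resource allocation search: A dynamic event-triggered algorithm," arXiv:2606.03277, 2026.

[9] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, pp. 254–264, 2015.

[10] A. Hauswirth, S. Bolognani, and F. Dörfler, "Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization," *SIAM J. Control Optim.*, vol. 59, no. 1, 2021. Numbering as in arXiv:1809.04831.

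[11] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bull. Amer. Math. Soc.*, vol. 73, pp. 591–597, 1967.
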